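\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sym}{\mathbin{\triangle}}

\title{Approximating Nash Social Welfare in\\ Many-to-Many and Non-Bipartite Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash social welfare, the geometric mean of the agents' utilities, has constant-factor approximations for dividing items among agents and for matching workers to firms. In both problems the market is bipartite and one side has unit capacities. We remove both assumptions. Our agents are the vertices of an arbitrary simple graph, and each has a capacity and a monotone valuation over sets of partners. In this model the configuration LP has an unbounded integrality gap, even when its marginals must be a convex combination of feasible matchings. Our main result is a randomized polynomial-time $5.84$-approximation for submodular valuations given by value queries, with arbitrary agent weights and lower quotas. The ratio is $3.32$ in bipartite markets. For subadditive valuations with demand queries, equal weights and no lower quotas, we give a randomized $32$-approximation. For additive valuations we obtain deterministic ratios of $2.41$ in general and $\ee^{1/\ee}+\eps$ in bipartite markets. In contrast, if a firm may have two separately constrained positions, it is NP-complete even to decide whether the optimum is nonzero.
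\end{abstract}

\section{Introduction}

In many matching markets, every participant has several partners. A contractor serves several clients, each of whom hires several contractors. Networks sign peering agreements with other networks, and here the market does not even have two sides. A planner who chooses such partnerships must weigh total utility against its distribution. A standard objective for this purpose is \emph{Nash social welfare}, the (possibly weighted) geometric mean of the utilities.

\citet{JV} brought this objective to many-to-one matching of workers and firms, and asked for a constant-factor approximation. \citet{GSVVY} answered with a $1.33$-approximation, which evaluates each firm by its favorite worker alone. This underestimates a firm with $b$ workers by a factor of at most $b$. The $b$ workers are evaluated exactly, so the loss in the geometric mean is only $b^{1/(b+1)}$. The argument thus relies on the firms being outnumbered. If the firms carry most of the weight, or if every agent has $b$ partners, it gives only a factor of about $b$.

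It has remained open whether Nash welfare can be approximated when \emph{both} members of a partnership have combinatorial preferences. We show that it can, in markets of any shape.

\subsection{Summary of Contributions}

In our model, the edges of a graph are the possible partnerships. Each agent has a lower quota, a capacity, a weight, and a valuation over its incident edges. We seek a set of edges that respects all quotas and capacities and maximizes Nash welfare. Fair division and many-to-one matching are special cases.

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node (u) at (0,0) {$u$};
\node (a) at (-2,0.7) {$a$}; \node (aa) at (-2,-0.7) {$a'$};
\node (b) at (2,0.7) {$b$}; \node (bb) at (2,-0.7) {$b'$};
\draw[ultra thick] (a)--(u)--(aa) (b)--(bb);
\draw[dashed] (b)--(u)--(bb) (a)--(aa);
\end{tikzpicture}
\caption{Agent $u$ has capacity $2$ and the others have capacity $1$. Weights are equal and valuations are additive. Agent $u$ values each of $a,a'$ at $K$, agent $a$ values $a'$ at $K$, and all other values are $1$.}
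\label{fig:bowtie}
\end{figure}

Figure~\ref{fig:bowtie} shows why the usual relaxation fails. Only the thick and the dashed matching have nonzero Nash welfare, and in both the product of utilities is $2K$. Their average puts $1/2$ on every edge. The configuration LP lets each agent decompose its marginals into bundles on its own, and credits the agent with its expected log-utility. Agent $u$ can choose the bundles $\{a,b\}$ and $\{a',b'\}$, so the LP reports a product of at least $(K+1)\sqrt K$. The gap is unbounded, although the marginals are an average of two optimal matchings.

Table~\ref{tab:results} lists our results.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Market & Valuations & Weights & Ratio & Ref.\\
\midrule
Any graph & Submodular & Any & $5.84$ & Thm.~\ref{thm:sub}\\
Bipartite & Submodular & Any & $3.32$ & Thm.~\ref{thm:sub}\\
Any graph, no lower quotas & Subadditive & Equal & $32$ & Thm.~\ref{thm:sa}\\
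Any graph & Additive & Any & $2.41$ & Thm.~\ref{thm:add}\\
Bipartite & Additive & Any & $\ee^{1/\ee}+\eps$ & Thm.~\ref{thm:add}\\
\midrule
Two positions per firm & Binary additive & Equal & Any ratio is NP-hard & Thm.~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:sub} uses value queries and Theorem~\ref{thm:sa} uses demand queries. Both are randomized. Theorem~\ref{thm:add} is deterministic.}
\label{tab:results}
\end{table}

\paragraph{Hardness Results.} Section~\ref{sec:hard} shows that one cardinality constraint per agent cannot be replaced by two. With two, deciding whether the optimum is nonzero is NP-complete (Theorem~\ref{thm:hard}).

\paragraph{Approximation Algorithms.} Section~\ref{sec:approx} gives constant factors on every graph for submodular valuations with arbitrary weights (Theorem~\ref{thm:sub}), and for subadditive valuations with equal weights and no lower quotas (Theorem~\ref{thm:sa}). We know of no earlier constant factor for many-to-many markets, bipartite or not, even with additive valuations. For subadditive valuations with arbitrary weights, a constant factor is impossible with polynomially many demand queries, already in fair division \citep{CFHLZ}.

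The proofs rest on two facts about general graphs. First, any list of matchings can be rearranged so that any two of them look alike to every agent, up to two partners (Lemma~\ref{lem:balance}). Second, a list can be rounded with exact marginals so that, for submodular functions, each agent does as well as under independent sampling at half the rate (Lemma~\ref{lem:swap}). In place of the configuration LP, we use linear upper bounds that are generated during the rounding and that depend explicitly on each agent's favorite partner.

\paragraph{Restricted Domains.} For additive valuations the rearrangement alone suffices, and Section~\ref{sec:add} obtains better ratios deterministically (Theorem~\ref{thm:add}).

\subsection{Related Work}

In fair division with additive valuations and equal weights, \citet{CG} gave the first constant factor, \citet{BKV} obtained $\ee^{1/\ee}+\eps$, and \citet{Vis} went below $\ee^{1/\ee}$. \citet{FL} obtained $\ee^{1/\ee}+\eps$ for arbitrary weights. For submodular valuations, constant factors are due to \citet{LV} for equal weights and to \citet{FHLZ} for arbitrary weights. \citet{BFHLZ} improved the ratio to $3.56+\eps$, and any ratio below $\ee/(\ee-1)$ is NP-hard \citep{GKK}. For subadditive valuations with demand queries, \citet{DLRV} gave a constant factor for equal weights. For arbitrary weights, \citet{CFHLZ} gave an $O(\sqrt n)$-approximation and an $\Omega(\sqrt{n/\ln n})$ lower bound for polynomially many queries.

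The closest work is that of \citet{GSVVY}. Besides the $1.33$-approximation, which is better than our ratios for equal-weight many-to-one matching, they obtain $\ee^{1/\ee}+\eps$ for weighted additive many-to-one matching, and $6+\eps$ for equal-weight submodular fair division with capacities. Theorem~\ref{thm:add} contains the first of these two results. The bipartite case of Theorem~\ref{thm:sub} improves the second ratio, as well as that of \citet{BFHLZ}.

\citet{FMS} study envy-based fairness in many-to-many matching. \citet{PS} study Nash welfare in hedonic games, where coalitions of size at most two give the unit-capacity case of our model. Maximizing a single submodular function of \emph{all} edges over bipartite perfect matchings is nearly logarithmically hard to approximate \citep{CRSVZ}. Our rounding uses the fact that each valuation depends only on the edges at one vertex.

Several ingredients come from earlier work. Singling out a favorite partner or item appears in \citet{GSVVY} and \citet{FHLZ}. Our linear bounds are modeled on those of \citet{FHL} for additive fair division. The bipartite case of Lemma~\ref{lem:balance} is essentially the rounding of \citet{ST} and \citet{BCKM}, and the discrepancy of two in general graphs parallels nearly equitable edge colorings \citep[see][]{HdW}. The procedure in Lemma~\ref{lem:swap} is a version of swap rounding \citep{CVZ}. What we add there is an analysis for steps that positively correlate two edges of one agent.

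\section{Preliminaries}

\paragraph{Problem instance.} The agents are the $n$ vertices of a simple graph $G=(V,E)$, and $\delta(i)$ is the set of edges at agent $i$. Agent $i$ has an integer \emph{lower quota} $\ell_i\ge0$, an integer \emph{capacity} $c_i\ge \ell_i$, a \emph{weight} $\eta_i\ge0$, and a monotone valuation $v_i:2^{\delta(i)}\to\{0,1,\dots,U\}$ with $v_i(\emptyset)=0$. The weights sum to $1$. Agents of positive weight are \emph{active}. Throughout,
\[
k=1\ \text{ if $G$ is bipartite},\qquad k=2\ \text{ otherwise}.
\]
We write $e$ for an edge, $\ee$ for Euler's number, $v(e)$ for $v(\{e\})$, and $v(e\mid S)$ for $v(S\cup\{e\})-v(S)$.

\paragraph{Matchings and welfare.} A \emph{matching} is a set $M\subseteq E$ such that $M_i:=M\cap\delta(i)$ satisfies $\ell_i\le|M_i|\le c_i$ for all $i$. Its Nash welfare is
\[
\NSW(M)=\prod_{i\text{ active}}v_i(M_i)^{\eta_i},
\]
and $\opt$ is the maximum over all matchings. An $\alpha$-approximation returns a matching with $\NSW(M)\ge\opt/\alpha$. A randomized one must do so with probability at least $1-2^{-n}$.

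\paragraph{Valuations and queries.} All valuations in this paper are \emph{subadditive}: $v(S\cup T)\le v(S)+v(T)$. A valuation is \emph{submodular} if $v(e\mid S)\ge v(e\mid T)$ whenever $S\subseteq T$. A \emph{value query} returns $v(S)$. A \emph{demand query} at prices $p$ returns a set maximizing $v(S)-\sum_{e\in S}p_e$; algorithms that use demand queries may also use value queries. Running times are polynomial in $n$, $\log U$ and $1/\eps$. Irrational numbers arise as logarithms, coefficients of linear objectives and sampling probabilities. We treat them as exact, since the effect of truncating them to polynomially many bits is absorbed in $\eps$.

\paragraph{Special cases.} The model of \citet{JV} has a bipartite graph, unit capacities on one side, no lower quotas, additive valuations and equal weights. Fair division arises when the items are agents of weight $0$ and capacity $1$.

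\paragraph{Marked matchings and zero Nash welfare.} A \emph{marked matching} is a matching in which every active agent $i$ marks one edge $e\in M_i$ with $v_i(e)>0$. By subadditivity, a matching can be marked exactly when its Nash welfare is nonzero. We encode a marked matching by a $0/1$ vector with one coordinate for each edge and one for each possible mark.

A \emph{factor} of a graph with prescribed degree intervals is a set of edges that meets these intervals. A maximum-weight factor can be found, or shown not to exist, in polynomial time \citep[Chapter~35]{Sch}.

\begin{proposition}\label{prop:oracle}
In polynomial time, one can maximize any linear function over marked matchings, or determine that none exists.
\end{proposition}

\begin{proof}
Build a graph $G^*$ as follows. Each agent $i$ has a vertex $i^\circ$, and each active agent also has a vertex $i^\bullet$. Each edge $e=\{i,j\}$ gives two adjacent vertices $e_i,e_j$. Join $e_i$ to $i^\circ$, and also to $i^\bullet$ if $i$ is active and $v_i(e)>0$. The vertices $e_i$ and $i^\bullet$ must have degree $1$. The degree of $i^\circ$ must lie in $[\ell_i-1,c_i-1]$ if $i$ is active, and in $[\ell_i,c_i]$ otherwise.

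Factors of $G^*$ correspond bijectively to marked matchings: $e$ is in the matching when $e_ie_j$ is unused, and $i$ marks $e$ when $e_ii^\bullet$ is used. Linear objectives become edge weights, up to an additive constant.
\end{proof}

Note that $G^*$ is bipartite if $G$ is. By Proposition~\ref{prop:oracle}, we may assume from now on that some matching has nonzero Nash welfare.

\section{Hardness Results}\label{sec:hard}

Proposition~\ref{prop:oracle} depends on each agent having a single cardinality constraint. Suppose instead that each firm has two \emph{positions}, open to disjoint sets of workers, and that each position takes at most one worker.

\begin{theorem}[\textbf{Inapproximability with two positions}]\label{thm:hard}
In many-to-one matching with two positions per firm, deciding whether $\opt>0$ is NP-complete, even with equal weights and additive $\{0,1\}$ valuations.
\end{theorem}

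\begin{proof}
Membership in NP is clear. Take a 3-SAT formula with three literals per clause in which every variable occurs at least twice, duplicating clauses if necessary. Create one firm for each occurrence of a variable.

A variable with firms $f_1,\dots,f_r$ gets workers $w_1,\dots,w_r$, with indices modulo $r$. The first position of $f_s$ is open to $w_s$ and $w_{s+1}$. If the occurrence is positive, $f_s$ values $w_s$ at $1$ and $w_{s+1}$ at $0$. Otherwise these values are reversed. Each clause gets two more workers. They are eligible for the second positions of the three firms of that clause, which value them at $1$. Each worker has value $1$ for every firm at which it is eligible.

Nonzero Nash welfare requires all workers to be placed. The workers of a variable can be placed in exactly two ways: every $f_s$ gets $w_s$, which we read as true, or every $f_s$ gets $w_{s+1}$, which we read as false. A firm then benefits from its first position exactly when its literal is true. The two workers of a clause can serve any two of its firms, but not all three. Hence $\opt>0$ exactly when the formula is satisfiable.
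\end{proof}

\section{Approximation Algorithms}\label{sec:approx}

We return to one constraint per agent. The following is our main result.

\begin{theorem}[\textbf{Submodular valuations}]\label{thm:sub}
For submodular valuations given by value queries, with arbitrary weights, lower quotas and capacities, there is a randomized polynomial-time $5.84$-approximation. If $G$ is bipartite, the ratio is $3.32$.
\end{theorem}

With demand queries, we can also handle all subadditive valuations.

\begin{theorem}[\textbf{Subadditive valuations}]\label{thm:sa}
For subadditive valuations given by demand queries, with arbitrary capacities and all lower quotas zero, there is a randomized polynomial-time approximation with ratio $32\prod_{i\text{ active}}(n\eta_i)^{\eta_i}$. For equal weights, the ratio is $32$.
\end{theorem}

Sections~\ref{sec:bal} and~\ref{sec:red} develop a common framework, and Sections~\ref{sec:sub} and~\ref{sec:sa} prove the two theorems. Proofs not given here are in the appendix.

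\subsection{Balanced Lists}\label{sec:bal}

Each agent $i$ ranks $\delta(i)$ by nonincreasing value $v_i(e)$, with ties broken in a fixed way. A \emph{prefix} is an initial segment of some agent's ranking. The \emph{top} of $M_i$ is its highest-ranked edge. A list of matchings is \emph{balanced} if $|M\cap P|-|M'\cap P|\le k$ for every prefix $P$ and all $M,M'$ in the list.

\begin{lemma}[\textbf{Balancing}]\label{lem:balance}
Any list of matchings can be turned in polynomial time into a balanced list of the same length, such that
\begin{enumerate}
\item[(a)] every edge lies in as many matchings as before, and
\item[(b)] every prefix is met by at least as many matchings as before.
\end{enumerate}
\end{lemma}

The edges whose value is at least a given threshold form a prefix. So by (b), the list average of any nondecreasing function of an agent's top value does not decrease. Also, if all matchings had nonzero Nash welfare before balancing, then all do afterwards.

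\subsection{Reducing Approximation to Rounding}\label{sec:red}

A \emph{price system} for agent $i$ consists of numbers $p_0\ge0$ and $p_e\in[0,v_i(e)]$ for $e\in\delta(i)$, such that $v_i(S)\le p_0+\sum_{e\in S}p_e$ for all $S\subseteq\delta(i)$. Given a price system and a \emph{level} $t\ge1$, define for a set $S$ with marked edge $\hat e$
\[
\Lambda_i(S,\hat e)=\ln\bigl(k\max\{t,v_i(\hat e)\}\bigr)-1+\frac1{kt}\Bigl(p_0+\sum_{e\in S}\min\{p_e,t\}\Bigr).
\]
This is an affine function of the vector of a marked matching, and it is nondecreasing in $v_i(\hat e)$. We write $\Lambda_i(S)$ when $\hat e$ is the top of $S$. Then
\begin{equation}\label{eq:valid}
\ln v_i(S)\le\Lambda_i(S).
\end{equation}
To see this, put $\tau=\max\{t,v_i(\hat e)\}$. Every $e\in S$ has $p_e\le\tau$, so $p_e/\tau\le\min\{p_e,t\}/t$. Now use $\ln y\le\ln(k\tau)-1+y/(k\tau)$ with $y=v_i(S)$.

For a list of matchings, let $\overline\Lambda_i$ be the average of $\Lambda_i(M_i)$ over the list.

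\begin{definition}
A \emph{$\rho$-rounding}, where $\rho\ge1$, is a polynomial-time procedure. Its input is a balanced list of matchings of nonzero Nash welfare, whose length is a power of two. It outputs a matching $\widehat M$ of nonzero Nash welfare, and a price system and a level for each active agent, such that
\[
\E\Bigl[\sum_{i\text{ active}}\eta_i\overline\Lambda_i\Bigr]\le\E\bigl[\ln\NSW(\widehat M)\bigr]+\ln\rho .
\]
\end{definition}

\begin{proposition}[\textbf{Rounding suffices}]\label{prop:reduce}
A $\rho$-rounding yields a polynomial-time $\rho\,\ee^{\eps}$-approximation for every $\eps\in(0,1)$. The algorithm is deterministic if the rounding is.
\end{proposition}

The idea is as follows. If the rounding does badly, then $\sum_i\eta_i\Lambda_i$ is small on the current list. By \eqref{eq:valid}, it is large at an optimal matching. It therefore gives a direction in which to move the list.

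\paragraph{Evaluating the bound.} Fix an input list of a rounding and an active agent $i$, and write $v=v_i$. Draw $M$ uniformly from the list, and let $A$ be the value of the top of $M_i$. Let $e^*$ be the lowest-ranked edge that is ever this top, and let $\lambda=v(e^*)$. Thus $A\ge\lambda\ge1$. Edges ranked above $e^*$ are \emph{high}. The other edges are \emph{low}, and have value at most $\lambda$. For a low edge $e$, let
\[
z_e=\Pr[\,e\in M_i\text{ and $e$ is not the top of }M_i\,].
\]
Finally, define the nondecreasing function
\[
h_t(w)=\begin{cases}\ln t-1+w/t&\text{if }w\le t,\\ \ln w&\text{if }w\ge t.\end{cases}
\]

\begin{lemma}\label{lem:level}
For any price system and level, with $\mu=p_0+\sum_{e\text{ low}}z_ep_e$, we have
\begin{equation}\label{eq:level}
\overline\Lambda_i\le\ln k+\E\,h_t(A)+\frac{\mu}{kt}.
\end{equation}
\end{lemma}

\begin{proof}
The high edges form a prefix that some matching in the list avoids. By balance, every $M_i$ has at most $k$ high edges. If it has any, its top is one of them. So at most $k$ edges of $M_i$ are high or the top, and each of these has $\min\{p_e,t\}\le\min\{A,t\}$. The remaining edges contribute at most $\sum_{e\text{ low}}z_ep_e$ in expectation. Substitute these bounds into $\Lambda_i$, and note that $h_t(A)=\ln\max\{t,A\}-1+\min\{A,t\}/t$.
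\end{proof}

\subsection{Submodular Valuations}\label{sec:sub}

In Figure~\ref{fig:bowtie}, agent $u$ gets both of $a,a'$ or neither in every matching of nonzero Nash welfare. So we cannot hope for negative correlation among the edges at a vertex. The next lemma shows that this costs only a factor of two in the sampling rate.

\begin{lemma}[\textbf{Rounding with exact marginals}]\label{lem:swap}
Let $x$ be the average of a list of factors of $G^*$ whose length is a power of two. In polynomial time, one can sample a factor $F$ with $\Pr[e\in F]=x_e$ for every edge $e$ of $G^*$, and with the following property. For every vertex $u$ of $G^*$ and every monotone submodular $\varphi:2^{\delta(u)}\to\mathbb R$,
\[
\E\,\varphi(F\cap\delta(u))\ge\E\,\varphi(Y),
\]
where $Y$ contains each $e\in\delta(u)$ independently with probability $1-\exp(-x_e/k)$.
\end{lemma}

We also need an elementary estimate.

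\begin{lemma}\label{lem:moment}
For every $m>1$ there is a strictly concave quadratic $\pi$ such that $\pi(x)\le\ln x$ for all $x\ge1$, and $\E\,\pi(X)\ge\ln m-\frac14$ for every random variable $X$ with mean $m$ and variance at most $m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $\kappa=1/(1-\exp(-1/k))$. We give a $\rho$-rounding with $\rho=(k+\kappa)\,\ee^{1/4}$. This is less than $3.316$ for $k=1$ and less than $5.832$ for $k=2$, so the theorem follows from Proposition~\ref{prop:reduce}.

\medskip\noindent\emph{The matching.} Mark every matching in the list at its tops, view the results as factors of $G^*$, and apply Lemma~\ref{lem:swap}. Let $\widehat M$ be the resulting marked matching.

Fix an active agent $i$ and let $W=v(\widehat M_i)$. The marginals at $i^\bullet$ are preserved, so the value of the edge marked by $i$ has the same distribution as $A$. Therefore
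\begin{equation}\label{eq:top}
W\ge\lambda\qquad\text{and}\qquad \E\,h_t(A)\le\E\,h_t(W)\quad\text{for every fixed }t.
\end{equation}
For $s\ge0$, let $Y_s$ contain each low edge $e$ independently with probability $1-\exp(-sz_e)$. Put $X=v(Y_{1/k})$ and $m=\E X$. Let $R$ be the set of low edges of $\widehat M_i$ that $i$ has not marked. If $\psi$ is convex and nonincreasing, then $S\mapsto-\psi(v(S))$ is monotone and submodular. Applying Lemma~\ref{lem:swap} at $i^\circ$, to this function of the low edges, gives
\begin{equation}\label{eq:dom}
\E\,\psi(W)\le\E\,\psi(v(R))\le\E\,\psi(X).
\end{equation}

\medskip\noindent\emph{The prices and the level.} We use the Poisson process argument of \citet{CCPV}. Draw $s\in[0,1/k]$ with density $\exp(s)/(\exp(1/k)-1)$, then draw $Y_s$. Set $p_0=v(Y_s)$ and $p_e=v(e\mid Y_s)$ for all $e\in\delta(i)$. By submodularity, this is a price system. The function $f(s)=\E\,v(Y_s)$ satisfies $f(0)=0$ and $f'(s)=\sum_{e\text{ low}}z_e\,\E\,v(e\mid Y_s)$. Hence
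\[
\E\mu=\frac{1}{\exp(1/k)-1}\int_0^{1/k}\exp(s)\bigl(f(s)+f'(s)\bigr)\,ds=\kappa m .
\]
Given the prices, choose the level $\hat t\ge\lambda$ that minimizes the right side of \eqref{eq:level}. The derivative of that side in $t$ is $(\E(t-A)^+-\mu/k)/t^2$, so $\hat t$ is found by solving a piecewise linear equation.

Let $D_t(w)=h_t(w)-\ln w$. This function is nonincreasing, and $D_t(w)\le\ln(t/w)-1+w/t$ for all $w>0$. Compare $\hat t$ with any fixed $t\ge\lambda$ and use \eqref{eq:top} to obtain
\begin{equation}\label{eq:loss}
\E\,\overline\Lambda_i-\E\ln W\le\ln k+\E\,D_t(W)+\frac{\kappa m}{kt}.
\end{equation}
It remains to find a $t$ for which the right side is at most $\ln\rho$. That side is unchanged when $v$ and $t$ are scaled together, so assume $\lambda=1$.

\medskip\noindent\emph{Case $m\le1$.} Take $t=1+\kappa/k$. Since $W\ge1$, we have $D_t(W)\le\ln t-1+1/t$. The right side of \eqref{eq:loss} is then at most $\ln(kt)=\ln(k+\kappa)$.

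\medskip\noindent\emph{Case $m>1$.} Take $t=(1+\kappa/k)m$ and write $Y=Y_{1/k}$. Low edges have marginal value at most $1$. The Efron--Stein inequality and submodularity give
\[
\operatorname{Var}X\le\E\sum_{e\in Y}v(e\mid Y\setminus\{e\})^2\le\E\sum_{e\in Y}v(e\mid Y\setminus\{e\})\le m .
\]
Take $\pi$ from Lemma~\ref{lem:moment} and let $q(x)=\ln t-1+x/t-\pi(x)$. Then $q$ is a strictly convex quadratic, and $q\ge D_t$ on $[1,\infty)$. We claim that $\E\,D_t(W)\le\E\,q(X)$.

Let $x_0$ minimize $q$ on $[1,\infty)$. If $x_0=1$, then
\[
D_t(W)\le D_t(1)\le q(1)\le q(m)\le\E\,q(X).
\]
Otherwise $x_0$ minimizes $q$ on $\mathbb R$, so $\psi(x)=q(\min\{x,x_0\})$ is convex, nonincreasing and at most $q$. For $w\ge1$ we have $D_t(w)\le D_t(\min\{w,x_0\})\le\psi(w)$, and the claim follows from \eqref{eq:dom}.

By the claim and Lemma~\ref{lem:moment}, the right side of \eqref{eq:loss} is at most
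\[
\ln k+\ln\frac tm-1+\frac mt+\frac14+\frac{\kappa m}{kt}=\ln(k+\kappa)+\frac14 .
\]
In both cases $\E\,\overline\Lambda_i\le\E\ln v_i(\widehat M_i)+\ln\rho$. Summing with weights $\eta_i$ completes the proof.
\end{proof}

\subsection{Subadditive Valuations}\label{sec:sa}

Here we keep only the tops of a random matching from the list. Each agent then requests a set of low edges, and requests are canceled until all capacities hold. On average, an agent loses only a constant number of requests, each worth no more than its top. Splitting bundles into parts of similar value follows \citet{DLRV}. Charging losses to the at most $n$ tops, and the final use of Jensen's inequality, have counterparts in \citet{CFHLZ}.

\begin{proof}[Proof of Theorem~\ref{thm:sa}]
We give a $\rho$-rounding with $\rho=(2\ee+26)\prod_{i\text{ active}}(n\eta_i)^{\eta_i}$. Since $2\ee+26<32$, the theorem follows from Proposition~\ref{prop:reduce}.

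\medskip\noindent\emph{The prices and the level.} Fix an active agent $i$. Maximize $\sum_Sy_Sv(S)$ over probability distributions $y$ on sets of low edges, subject to $\sum_{S\ni e}y_S\le z_e$ for every low $e$. Let $\mu^*$ be the optimum. The dual minimizes $p_0+\sum_ez_ep_e$ over $p\ge0$, subject to $p_0+\sum_{e\in S}p_e\ge v(S)$ for all sets $S$ of low edges. A demand query with price $U+1$ on the high edges separates the dual. So the ellipsoid method finds optimal primal and dual solutions in polynomial time, the former with polynomial support \citep{GLS}.

Replace each $p_e$ by $\min\{p_e,v(e)\}$, and set $p_e=v(e)$ on the high edges. By subadditivity, this is a price system, and it has $\mu\le\mu^*$. Put
\[
\theta=\max\{0,(\mu^*-5\lambda)/6\},\qquad t=(6\theta+5\lambda)/k .
\]
Then $t\ge1$ and $\mu\le kt$. Also $h_t(w)\le\ln(w+t/\ee)$, because $\exp(u-1)\le u+1/\ee$ on $[0,1]$. Lemma~\ref{lem:level} now gives
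\begin{equation}\label{eq:sa}
\overline\Lambda_i\le\E\ln(k\ee A+6\theta+5\lambda).
\end{equation}

\medskip\noindent\emph{The requests.} We construct a random set $B_i$ of low edges such that
\begin{equation}\label{eq:req}
v(B_i)\ge\theta\text{ and }|B_i|\le c_i/2\text{ always},\qquad\Pr[e\in B_i]\le z_e/3 .
\end{equation}
If $\theta=0$, let $B_i=\emptyset$. Otherwise, scan each set $S$ in the support of $y$, and close a \emph{block} whenever the value of the edges collected reaches $\theta$. Each block has value at most $\theta+\lambda$, and the remainder has value less than $\theta$. By subadditivity, $S$ yields at least $(v(S)-\theta)/(\theta+\lambda)$ blocks. Give each of them mass $y_S$.

The total mass is at least $(\mu^*-\theta)/(\theta+\lambda)=5$. The blocks containing $e$ have mass at most $z_e$. Since $\sum_ez_e\le c_i$, the blocks with more than $c_i/2$ edges have mass at most $2$. Discard them, and draw $B_i$ from the others in proportion to mass. This gives \eqref{eq:req}. The sets $B_i$ are drawn independently, and inactive agents have $B_i=\emptyset$.

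\medskip\noindent\emph{The matching.} Draw $M$ uniformly from the list, and let $T\subseteq M$ consist of the tops of the active agents. Then $|T|\le n$, and $T$ respects all capacities. A \emph{request} is a pair $(i,e)$ with $e\in B_i$. Let $\widehat M$ consist of $T$ and the requested edges. For each agent $j$ in turn, cancel requests on edges at $j$, updating $\widehat M$, until $|\widehat M_j|\le c_j$. The result is a matching that contains $T$.

Let $L_j$ be the number of neighbors $i$ with $\{i,j\}\in B_i$. The number of cancellations made for $j$ is at most
\[
\bigl(|T\cap\delta(j)|+|B_j|+L_j-c_j\bigr)^+\le|T\cap\delta(j)|+(L_j-c_j/2)^+ .
\]
As $G$ is simple, $L_j$ is a sum of independent Bernoulli variables. By \eqref{eq:req}, its mean, and hence its variance, is at most $\E|M_j|/3\le c_j/3$. If $c_j=0$, then $L_j=0$. Otherwise, apply $(x-a)^+\le x^2/(4a)$ with $x=L_j-\E L_j$ and $a=c_j/6$ to get $\E(L_j-c_j/2)^+\le1/2$. So if $d_i$ of agent $i$'s requests are canceled, then $\E\sum_id_i\le2n+n/2$.

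An active agent $i$ ends with utility $W\ge\max\{A,\theta-\lambda d_i\}$. Since $\lambda\le A\le W$, we have $\theta\le(1+d_i)W$. Put $\xi_i=2\ee+11+6d_i$. Then \eqref{eq:sa} gives $\overline\Lambda_i\le\E\ln W+\E\ln\xi_i$. Finally, summing over the active agents and using Jensen's inequality,
\[
\E\sum_i\eta_i\ln\xi_i
=\sum_i\eta_i\ln(n\eta_i)+\E\sum_i\eta_i\ln\frac{\xi_i}{n\eta_i}
\le\sum_i\eta_i\ln(n\eta_i)+\ln\frac{\E\sum_i\xi_i}{n}\le\ln\rho .\qedhere
\]
\end{proof}

\section{Restricted Domains}\label{sec:add}

When valuations are additive, a balanced list already contains a good matching.

\begin{theorem}[\textbf{Additive valuations}]\label{thm:add}
For additive valuations with arbitrary weights, lower quotas and capacities, and every $\eps>0$, there is a deterministic polynomial-time approximation with ratio $2\ee^{1/(2\ee)}+\eps$, where $2\ee^{1/(2\ee)}<2.41$. If $G$ is bipartite, the ratio is $\ee^{1/\ee}+\eps$.
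\end{theorem}

\begin{proof}
The rounding returns the best matching in the list. For an active agent $i$, let $\omega\ge1$ be the least value of $v(M_i)$ over the list. Set $p_0=0$, $p_e=v(e)$ and $t=\ee\omega$. By Proposition~\ref{prop:reduce}, it suffices to show that every set $S=M_i$ from the list satisfies
\[
\Lambda_i(S)-\ln v(S)\le\ln k+\frac1{k\ee}.
\]
Let $S'$ be a set from the list with $v(S')=\omega$. The prefix that ends at the $(r+k)$th best edge of $S$ contains at least $r$ edges of $S'$, by balance. So that edge is worth no more than the $r$th best edge of $S'$. Hence $S$ without its $k$ best edges has value at most $\omega$.

Let $a$ be the top value of $S$. If $a\ge t$, then
\[
\Lambda_i(S)\le\ln(ka)-1+\frac{kt+\omega}{kt}\le\ln v(S)+\ln k+\frac1{k\ee}.
\]
If $a<t$, then $u=v(S)/(kt)$ lies in $[\frac1{k\ee},1+\frac1{k\ee}]$, and $\Lambda_i(S)-\ln v(S)=u-1-\ln u$. This convex function equals $\ln k+\frac1{k\ee}$ at the left endpoint and is at most $\frac1{k\ee}$ at the right endpoint.
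\end{proof}

\section{Concluding Remarks}

For submodular valuations, a constant-factor approximation of Nash welfare needs neither a bipartite market nor a side with unit capacities. The same is true for subadditive valuations with demand queries, equal weights and no lower quotas.

We do not know the optimal constants, or whether non-bipartite markets are strictly harder to approximate than bipartite ones. Two questions remain for subadditive valuations. The first is whether Theorem~\ref{thm:sa} extends to lower quotas. The second is whether its dependence on the weights can be reduced to $\prod_i(n\eta_i)^{\eta_i/2}$, as \citet{CFHLZ} achieve in fair division.

\appendix
\section{Omitted Proofs from Section~\ref{sec:approx}}

\subsection{An Exchange Lemma}

Lemmas~\ref{lem:balance} and~\ref{lem:swap} both use the following form of the standard decomposition into alternating trails. In a graph with red and blue edges, let $\sigma_u(Q)$ be the number of red edges minus the number of blue edges of $Q$ at the vertex $u$.

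\begin{lemma}\label{lem:pieces}
Let $H$ be a graph with red and blue edges, and assume that $H$ is bipartite if $k=1$. Its edges can be partitioned in polynomial time into \emph{pieces} such that, for each piece $Q$ and each vertex $u$,
\begin{enumerate}
\item[(i)] $Q$ has at most $k$ edges of each color at $u$, and
\item[(ii)] $\sigma_u(Q)$ lies between $0$ and $\sigma_u(H)$, inclusive.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to find one nonempty piece $Q$ and recurse, since $\sigma_u(H\setminus Q)$ then also lies between $0$ and $\sigma_u(H)$.

If some vertex $u_0$ has $\sigma_{u_0}(H)\ne0$, start there along an edge of its majority color. Otherwise start from any non-isolated vertex $u_0$ along any edge. Continue along unused edges of alternating colors. The \emph{state} of a visit is the pair consisting of the vertex and the color required for the next edge. Stop as soon as a state repeats or the trail cannot be extended.

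If a state repeats, let $Q$ be the closed trail between its two occurrences. Then $\sigma_u(Q)=0$ for all $u$.

Otherwise let $Q$ be the whole trail, ending at $u_1$. Only its two ends contribute to $\sigma(Q)$. If $u_1=u_0$, the first and last edges have the same color, since otherwise the initial state would have repeated. All unused edges at $u_1$ have the color of the last edge. Thus (ii) holds at $u_1$, and $\sigma_{u_1}(H)\ne0$. In particular, the trail began with an edge of the majority color at $u_0$, so (ii) also holds there when $u_0\ne u_1$.

In both cases $Q$ visits each state at most once, if we count the two ends of a closed trail as one visit. Each visit uses at most one edge of each color. A vertex has two states, and in a bipartite graph only one of them can occur. This proves (i).
\end{proof}

The values $\sigma_u(Q)$ of the pieces sum to $\sigma_u(H)$, and no two have opposite signs. So (ii) also holds for every union of pieces.

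\subsection{Proof of Lemma~\ref{lem:balance}}

Suppose that two matchings $M,M'$ and a prefix $P$ of agent $i$ satisfy $|M\cap P|-|M'\cap P|>k$. Color $M\setminus M'$ red and $M'\setminus M$ blue. For a set $Z$ of colored edges and a prefix $P'$, let $\Delta(Z,P')$ be the number of red edges minus the number of blue edges in $Z\cap P'$. Write $\Delta(P')=|M\cap P'|-|M'\cap P'|$.

At each agent, list the red edges as $a_1,a_2,\dots$ and the blue edges as $b_1,b_2,\dots$, in ranking order. Form the \emph{cells} $\{a_r,b_r\}$, which become singletons once a color runs out. If a prefix $P'$ of this agent has $\alpha$ red and $\beta$ blue edges, then cell $r$ contributes $\mathbf 1[r\le\alpha]-\mathbf 1[r\le\beta]$ to $\Delta(P')$. So each cell's contribution is zero or has the sign of $\Delta(P')$.

At agent $i$, merge the $\Delta(P)$ cells that contribute $1$ to $\Delta(P)$ into a single cell $C$. Merging preserves the sign property. The cell $C$ has at least as many red as blue edges. Its red edges lie in $P$ and its blue edges do not, so all its red edges are ranked above all its blue edges.

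Now split every agent into one vertex per cell, which preserves bipartiteness, and apply Lemma~\ref{lem:pieces}. Let $Q$ be a piece that contains a red edge of $C$. We claim that for every cell $Z$ and every prefix $P'$ of the same agent,
\[
\Delta(Z\cap Q,P')\ \text{ lies between }\ 0\ \text{ and }\ \Delta(Z,P').
\]
If $Z\ne C$, then by (ii) the piece contains all of $Z$ or none of it, and the claim is clear. For $Z=C$, property (ii) shows that each of $C\cap Q$ and $C\setminus Q$ has at least as many red as blue edges. The red edges are ranked first, so both sets contribute nonnegatively to every prefix of $i$. This proves the claim.

Summing over cells, $\Delta(Q,P')$ lies between $0$ and $\Delta(P')$ for every prefix $P'$. Replace $M,M'$ by $M\sym Q$ and $M'\sym Q$. For every prefix, the two new counts lie between the two old counts and have the same sum. Taking $P'=\delta(j)$ for each $j$ shows that both new sets are matchings. Property (a) is clearly preserved. Property (b) is preserved because the smaller count does not decrease and the sum is unchanged.

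For the prefix $P$, only the cell $C$ contributes. By (i), we get $1\le\Delta(Q,P)\le k<\Delta(P)$. Hence the integer potential $\sum_M\sum_{P'}|M\cap P'|^2$ strictly decreases. For a list of length $N$, this potential is at most $Nn^4$. So the list is balanced after polynomially many replacements. \qed

\subsection{Proof of Proposition~\ref{prop:reduce}}

We use online gradient ascent, with projections computed by the Frank--Wolfe method. Both are standard \citep[see][]{Haz}, and we include the short calculations. Let $\mathcal K\subseteq[0,1]^d$ be the convex hull of the marked matchings, where $d\le3|E|$. Let $\Pi(y)$ be the Euclidean projection of $y$ onto $\mathcal K$.

\paragraph{Approximate projection.} Fix $y$ and let $f(x)=\frac12\|x-y\|^2$. Start from any marked matching $x^0$. For $s=1,\dots,N$, use Proposition~\ref{prop:oracle} to find a marked matching $u^s$ minimizing $\langle x^{s-1}-y,u^s\rangle$, and let $x^s=x^{s-1}+(u^s-x^{s-1})/s$. Thus $x^N$ is the average of $u^1,\dots,u^N$.

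Put $r_s=f(x^s)-f(\Pi(y))$. By convexity, $\langle x^{s-1}-y,u^s-x^{s-1}\rangle\le-r_{s-1}$. Expanding $f(x^s)$ then gives $sr_s\le(s-1)r_{s-1}+d/(2s)$. Therefore
\begin{equation}\label{eq:fw}
\|x^N-\Pi(y)\|^2\le2r_N\le\frac{d(1+\ln N)}{N}.
\end{equation}

\paragraph{The algorithm.} Let $B=1+\ln U$. Choose polynomially bounded $T$ and $N$, with $N$ a power of two, such that
\[
Bd\Bigl(\frac1{\sqrt T}+\sqrt{\frac{1+\ln N}{N}}\Bigr)\le\frac\eps2 .
\]
Put $\gamma=1/(B\sqrt T)$ and $y_1=0$. In round $\tau=1,\dots,T$, do the following.
\begin{enumerate}
\item Approximately project $y_\tau$. This gives $N$ marked matchings, whose average we call $x_\tau$.
\item Drop the marks, balance the list by Lemma~\ref{lem:balance}, and run the $\rho$-rounding. It returns a matching $\widehat M^\tau$ and defines an affine function $L_\tau=\sum_i\eta_i\Lambda_i$ on $\mathcal K$.
\item Write $L_\tau(x)=\text{constant}+\langle g_\tau,x\rangle$, and set $y_{\tau+1}=y_\tau+\gamma g_\tau$.
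\end{enumerate}
Return the best of the matchings $\widehat M^\tau$.

In step 3, we take the coefficient for $i$ marking $e$ to be $\eta_i\ln\max\{1,v_i(e)/t_i\}$, where $t_i\ge1$ is the level of $i$. The coefficient of an edge lies in $[0,1]$. Hence $\|g_\tau\|\le B\sqrt d$.

\paragraph{Analysis.} Let $x^*$ be an optimal matching marked at its tops. The convex function $\Theta(y)=\max_{x\in\mathcal K}(\langle y,x\rangle-\frac12\|x\|^2)$ has the $1$-Lipschitz gradient $\Pi$, and $\Theta(0)\le0$. Therefore
\[
\gamma\sum_\tau\langle g_\tau,x^*\rangle-\frac d2\le\Theta(y_{T+1})\le\gamma\sum_\tau\langle g_\tau,\Pi(y_\tau)\rangle+\frac{T\gamma^2B^2d}{2}.
\]
So $\sum_\tau\langle g_\tau,x^*-\Pi(y_\tau)\rangle\le Bd\sqrt T$. Combining this with \eqref{eq:fw} and \eqref{eq:valid}, for every outcome of the random choices we have
\[
\frac1T\sum_\tau L_\tau(x_\tau)\ge\frac1T\sum_\tau L_\tau(x^*)-\frac\eps2\ge\ln\opt-\frac\eps2 .
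\]

Moving all marks to the tops does not decrease the list average of $L_\tau$. By Lemma~\ref{lem:balance}, neither does balancing. Hence $L_\tau(x_\tau)\le\sum_i\eta_i\overline\Lambda_i$ in round $\tau$. Apply the guarantee of the rounding in each round, conditionally on the earlier rounds. The returned matching $\widehat M$ then satisfies
\[
\E\bigl[\ln\opt-\ln\NSW(\widehat M)\bigr]\le\ln\rho+\eps/2 .
\]
This proves the deterministic claim. In the randomized case, the quantity in brackets is nonnegative. By Markov's inequality, it is at most $\ln\rho+\eps$ with probability at least $\eps/(2\ln\rho+2\eps)$. The best of $O(n(1+\ln\rho)/\eps)$ independent runs succeeds with probability at least $1-2^{-n}$. \qed

\subsection{Proof of Lemma~\ref{lem:swap}}

Give the factors equal weights that sum to $1$, and merge them in pairs along a complete binary tree. To merge two factors $F,F'$ of weight $\omega$ each, color $F\setminus F'$ red and $F'\setminus F$ blue, and apply Lemma~\ref{lem:pieces}. For each piece $Q$ in turn, toss a fair coin to replace either $F$ by $F\sym Q$ or $F'$ by $F'\sym Q$. By (ii), every degree stays between its values in the two original factors. After the last piece we have $F=F'$, and this factor gets weight $2\omega$.

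Let $x$ now denote the current weighted average of all factors. Each toss moves $x$ to $x+\omega\chi$ or $x-\omega\chi$ with equal probability, where $\chi$ is $1$ on the red edges of $Q$, $-1$ on its blue edges, and $0$ elsewhere. So $x$ is a martingale, which proves the claim on marginals.

Fix $u$ and $\varphi$. Let $\Phi$ be the multilinear extension of $\varphi$: that is, $\Phi(y)$ is the expected value of $\varphi$ when each $e\in\delta(u)$ is included independently with probability $y_e$. On the unit cube, monotonicity gives $\partial_e\Phi\ge0$ and submodularity gives $\partial_e\partial_{e'}\Phi\le0$. Define
\[
g(s)=1-(1-s)^{1/k},\qquad\Psi(x)=\Phi\bigl((g(x_e))_{e\in\delta(u)}\bigr).
\]
We show that $\Psi$ is convex on the segment from $x-\omega\chi$ to $x+\omega\chi$. By continuity, it suffices to consider the interior of the segment, where all moving coordinates lie in $(0,1)$. The second derivative in direction $\chi$ is
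\[
\sum_{e}g''(x_e)\,\partial_e\Phi+2\sum_{\{e,e'\}}\chi_e\chi_{e'}\,g'(x_e)g'(x_{e'})\,\partial_e\partial_{e'}\Phi ,
\]
where the sums range over the edges of $Q$ at $u$ and over unordered pairs of distinct such edges. Only the terms for two edges of the same color can be negative. If $k=1$, there are no such terms, by (i).

If $k=2$, there is at most one red pair and at most one blue pair. Let $\{e,e'\}$ be one of them. Put $w_e=\sqrt{1-x_e}$, so that $g'(x_e)=1/(2w_e)$ and $g''(x_e)=1/(4w_e^3)$. Put $J=-\partial_e\partial_{e'}\Phi\ge0$. As a function of the coordinate $e'$, the derivative $\partial_e\Phi$ is affine with slope $-J$, and it is nonnegative at $1$. That coordinate currently equals $1-w_{e'}$, so $\partial_e\Phi\ge w_{e'}J$. Symmetrically, $\partial_{e'}\Phi\ge w_eJ$. The terms for $e$, for $e'$ and for the pair $\{e,e'\}$ therefore sum to at least
\[
J\Bigl(\frac{w_{e'}}{4w_e^3}+\frac{w_e}{4w_{e'}^3}-\frac1{2w_ew_{e'}}\Bigr),
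\]
which is nonnegative by the AM--GM inequality. The red and blue pairs are disjoint, so convexity follows.

Thus no toss decreases $\E\,\Psi(x)$. At the end, $x$ is the indicator vector of the output $F$, and $\Psi(x)=\varphi(F\cap\delta(u))$. At the start, $\Psi(x)\ge\E\,\varphi(Y)$, because $\Phi$ is monotone and $g(s)\ge1-\exp(-s/k)$. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

Put $b=m^2/(m-1)$. Let $\pi$ be the quadratic with $\pi(1)=0$, $\pi(b)=\ln b$ and $\pi'(b)=1/b$. Its leading coefficient is a second divided difference of $\ln$, and so is negative. By the error formula for Hermite interpolation, for each $x\ge1$ there is a $\zeta>0$ with
\[
\ln x-\pi(x)=\frac{(x-1)(x-b)^2}{3\zeta^3}\ge0 .
\]
Let $Z$ equal $b$ with probability $p=(m-1)^2/(m^2-m+1)$, and $1$ otherwise. Then $Z$ has mean $m$ and variance $(m-1)(b-m)=m$. Since $\pi$ is a concave quadratic, $\E\,\pi(X)\ge\E\,\pi(Z)=p\ln b$. It remains to show that
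\[
\ln m-p\ln b=\frac{m\ln m-(m-1)^2\ln\frac m{m-1}}{m^2-m+1}\le\frac14 .
\]
Use $\ln\frac m{m-1}\ge\frac2{2m-1}$, clear the denominator, and divide by $m$. It then suffices to prove
\[
\underbrace{\frac m4+\frac34-\frac1m-\ln m}_{\alpha(m)}\;+\;\underbrace{\frac{3-2m}{4m(2m-1)}}_{\beta(m)}\;\ge\;0 .
\]
We have $\alpha(1)=0$ and $\alpha'(m)=(\frac12-\frac1m)^2\ge0$. For $m\le3/2$, both terms are therefore nonnegative. For $m\ge3/2$, we have $\alpha(m)\ge\frac{11}{24}-\ln\frac32>\frac1{19}$. Also $\beta(m)\ge-\frac1{19}$, since this is equivalent to $8m^2-42m+57\ge0$, and that quadratic has negative discriminant. \qed

\end{document}
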